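# A Short Proof of the Advantage of Autoregressive Conditional Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bruinsma et al. (2023) proved that the ideal conditional neural process, run autoregressively, is at least as close to the true posterior in Kullback–Leibler (KL) divergence as the ideal Gaussian neural process. Their proof combines the chain rule for the KL divergence, Gaussian conditioning, and an imported result on optimal Gaussian approximation. We give a self-contained proof that invokes none of these. The log-likelihood ratio of the two models is quadratic in the most recent output, so its conditional mean can be computed under the autoregressive model in place of the truth. One line of Jensen's inequality then shows that the log-ratio is a supermartingale, which gives the theorem.

## 1 Introduction

Conditional neural processes (CNPs; Garnelo et al., 2018) predict each target output with an independent Gaussian. Gaussian neural processes (GNPs; Bruinsma et al., 2021; Markou et al., 2022) capture dependencies by predicting a full covariance matrix. Bruinsma et al. (2023) instead obtain dependencies by running a CNP in autoregressive (AR) mode; see also Bruinsma (2022, Section 5.6). Their main theorem says that, with unlimited data and capacity, the AR CNP is never worse than the GNP.

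We know of two earlier routes to this theorem (Table 1). The original proof expands both KL divergences into conditional divergences and solves a minimisation problem for every term. A second route, which can be extracted from Alcorta (2026), evaluates both expected log-likelihoods and compares them by factorising a determinant. Each takes the competing Gaussian apart and then appeals to the optimality of some predictor.

| Proof | KL chain rule | Optimality result | Gaussian conditioning or triangular factorisation | Determinants |
|---|---|---|---|---|
| This work | no | none | no | no |
| Bruinsma et al. (2023) | yes | moment matching | yes | no |
| Via Alcorta (2026) | no | least squares | yes | yes |

*Table 1: What each proof invokes, beyond iterated expectations and concavity of the logarithm.*

This paper shows that neither step is needed:

- We prove the theorem from a single displayed inequality. That inequality uses only that the predictions of a GNP are consistent under marginalisation and have quadratic log-densities.
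- The proof needs only a density and finite second moments, applies to any competing Gaussian density, and identifies the case of equality.
- We also shorten the proof of the secondary result of Bruinsma et al. (2023), on recovering smooth samples.

## 2 The Advantage of Autoregressive Conditional Neural Processes

**Neural processes.** We use the notation of Bruinsma et al. (2023). Let $y$ be a real-valued stochastic process on an input space $\mathcal X$, and let $\pi_y(D)$ be its posterior given a data set $D$. A neural process $\pi$ also maps data sets to stochastic processes. For inputs $\mathbf x=(x_1,\dots,x_N)$, write $P_{\mathbf x}\pi(D)$ for the distribution of $\pi(D)$ at $\mathbf x$.

**Autoregressive CNPs.** Let $\oplus$ denote concatenation.

**Procedure 2.1** (Autoregressive prediction; Bruinsma et al., 2023)**.** The distribution $\operatorname{AR}_{\mathbf x}(\pi,D)$ is the joint law of the successive draws

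$$
y_n\sim P_{x_n}\pi\big(D\oplus(\mathbf x_{<n},\mathbf y_{<n})\big),\qquad n=1,\dots,N.
$$

**The infinite data limit.** The *ideal CNP* $\pi_{\mathrm C}$ predicts independent Gaussians with the means and variances of $\pi_y(D)$. The *ideal GNP* $\pi_{\mathrm G}$ predicts the Gaussian process with the mean and covariance functions of $\pi_y(D)$. The main theorem compares the two.

**Proposition 2.1** (Advantage of AR CNPs; Bruinsma et al., 2023)**.** Let $\mathbf x$ and $D$ be such that $P_{\mathbf x}\pi_y(D)$ has a Lebesgue density and finite second moments. Then

$$
\operatorname{KL}\big(P_{\mathbf x}\pi_y(D),\operatorname{AR}_{\mathbf x}(\pi_{\mathrm C},D)\big)\le \operatorname{KL}\big(P_{\mathbf x}\pi_y(D),P_{\mathbf x}\pi_{\mathrm G}(D)\big).
\tag{1}
$$

The original regularity conditions imply this hypothesis for every $\mathbf x$ and $D$, so this is the theorem at full strength.

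Appendix A contains the proof, which in words runs as follows. Reveal the outputs one at a time and track the likelihood ratio of the GNP to the AR CNP. If the data came from the AR CNP, this ratio would be a martingale, and its logarithm a supermartingale. But the logarithm is *quadratic in the newest output*, and the ideal CNP agrees with the truth on the mean of every quadratic. So the logarithm is a supermartingale under the truth too. It starts at zero, so its final mean is at most zero, which is (1).

**Smooth samples.** The second result justifies removing the noise from a sample by taking a predictive mean.

**Proposition 2.2** (Smooth samples; Bruinsma et al., 2023)**.** Let $f$ be a process on $\mathcal X\subseteq\mathbb R$ with continuous sample paths. Let $x^*\in\mathcal X$ be a limit point of a sequence $(x_n)_{n\ge1}$ in $\mathcal X$, and suppose that $\mathbb E|f(x^*)|<\infty$. Let the noise $(\varepsilon_n)_{n\ge0}$ be i.i.d. and independent of $f$, with mean zero and finite variance. Put $y_n=f(x_n)+\varepsilon_n$ and $y(x^*)=f(x^*)+\varepsilon_0$. Then, almost surely,

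$$
\mathbb E[y(x^*)\mid y_1,\dots,y_n]\to f(x^*).
$$

The proof in Appendix B keeps the averaging and martingale convergence steps of the original. It drops the tail $\sigma$-algebra and the strong law of large numbers.

## 3 Connections to Other Proofs

The closest work is the original proof (Bruinsma et al., 2023, Appendix A). It applies the chain rule to both sides of (1), observes that the conditionals of the GNP are Gaussian, and cites Corollary B.1 of Bruinsma et al. (2021) for the fact that moment matching minimises the KL divergence among Gaussians.

Our proof also advances one target at a time and also rests on the agreement of two moments, but it never forms a conditional divergence or a conditional of the GNP. For $N=1$ and an arbitrary competing Gaussian, inequality (2) below is the textbook proof of the moment-matching inequality. The simplification is that the same line, applied to *joint* densities, already proves the whole theorem. The work that the original proof delegates to its lemma is therefore essentially all the work required.

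In recent work, Alcorta (2026, equation (1) and Proposition 2) compares Gaussians with autoregressive models that have nonlinear means and constant variances. That paper does not state Proposition 2.1, but its method extends to it. Let $\Sigma$ be the true covariance matrix and $\sigma_n^2$ the true variance of $y_n$ given $\mathbf y_{<n}$. Evaluating both expected log-likelihoods reduces (1) to $\sum_n\mathbb E\log\sigma_n^2\le\log\det\Sigma$. One then writes $\det\Sigma$ as a product of affine prediction error variances, bounds the $n$th from below by $\mathbb E\sigma_n^2$, and applies Jensen's inequality. Our proof evaluates neither expected log-likelihood and uses no matrix identity.

Our ingredients are classical. Exchanging two distributions in the expectation of a quadratic is the standard way to show that Gaussians maximise entropy (Cover & Thomas, 2006, Theorem 8.6.5). The martingale property of likelihood ratios appears in Doob (1953), and our use of Jensen's inequality is the one behind the evidence lower bound (Jordan et al., 1999). The principle that correct conditional means and variances maximise an expected Gaussian log-likelihood underlies quasi-maximum likelihood estimation (Gourieroux et al., 1984; Bollerslev & Wooldridge, 1992). We claim only the way these ingredients are combined.

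## 4 Limitations and Conclusion

The advantage of AR CNPs over GNPs follows from Jensen's inequality applied to a likelihood ratio. Like the original theorem, the result concerns ideal models with Gaussian likelihoods. The exchange of expectations needs the first two conditional moments to be exact, so the proof gives no guarantee for a network trained on finite data.

## A Proof of Proposition 2.1

**Additional notation.** Let $p$ be the density of $P_{\mathbf x}\pi_y(D)$. All expectations are over $\mathbf y\sim p$. Let $m_n$ and $\sigma_n^2$ be the mean and variance of $y_n$ given $\mathbf y_{<n}$. Appending $(\mathbf x_{<n},\mathbf y_{<n})$ to $D$ conditions the posterior on $\mathbf y_{<n}$, so at step $n$ the ideal CNP predicts the density

$$
c_n=\mathcal N(y_n\mid m_n,\sigma_n^2).
$$

Under the AR CNP, the first $n$ outputs have density $q_n=c_1\cdots c_n$. Under the GNP, they have a Gaussian density $g_n$, and $\int g_n\,\mathrm dy_n=g_{n-1}$. We set $q_0=g_0=1$. In this notation, (1) reads $\operatorname{KL}(p,q_N)\le\operatorname{KL}(p,g_N)$.

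**Regularity conditions.** Bruinsma et al. (2023) assume that every $P_{\mathbf x}\pi_y(D)$ has a density, a strictly positive definite covariance matrix, and finite KL divergence to some Gaussian. We need only the density $p$ and finite second moments. These make all the Gaussians above nondegenerate: $p$ gives no mass to a hyperplane, and $0<\sigma_n^2<\infty$ almost surely because the conditional law of $y_n$ has a density and a finite second moment. Predictions on the exceptional $p$-null set do not affect (1).

*Proof of Proposition 2.1.* Let $L_n=\log(g_n/q_n)$. For fixed $\mathbf y_{<n}$, this is a polynomial of degree at most two in $y_n$. Its conditional mean therefore depends on the conditional law of $y_n$ only through $m_n$ and $\sigma_n^2$, and may be computed under $c_n$. By Jensen's inequality and $q_n=q_{n-1}c_n$, almost surely

$$
\mathbb E[L_n\mid\mathbf y_{<n}]
=\int c_n\log\frac{g_n}{q_n}\,\mathrm dy_n
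\le\log\int\frac{g_n}{q_{n-1}}\,\mathrm dy_n
=L_{n-1}.
\tag{2}
$$

We may take expectations in (2), because each $L_n$ is bounded above by an integrable variable. Indeed, $g_n$ is bounded, and $-\log c_i\le (y_i-m_i)^2/(2\sigma_i^2)+\pi\sigma_i^2$, whose mean is at most $\tfrac12+\pi\,\mathbb E y_i^2$. Hence $\mathbb EL_N\le\dots\le\mathbb EL_0=0$.

If $\operatorname{KL}(p,g_N)=\infty$, there is nothing to prove. Otherwise,

$$
\operatorname{KL}(p,q_N)=\operatorname{KL}(p,g_N)+\mathbb EL_N\le\operatorname{KL}(p,g_N).\qquad\square
$$

**Consequences of the proof.** The moments of $g_N$ were never used, so (1) holds with any Gaussian density in its place.

If the right-hand side of (1) is finite, then equality holds exactly when $q_N=g_N$ almost surely under $p$. Sufficiency is clear. Conversely, $\mathbb EL_N=0$ forces equality in (2) almost surely for every $n$. By strict concavity of the logarithm, $L_n$ is then constant in $y_n$, so $L_n=L_{n-1}$. Hence $L_N=0$ almost surely.

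## B Proof of Proposition 2.2

We use Lévy's upward theorem (Williams, 1991, Theorem 14.2): if $Z$ is integrable and $(\mathcal F_n)$ is a filtration generating $\mathcal F_\infty$, then $\mathbb E[Z\mid\mathcal F_n]\to\mathbb E[Z\mid\mathcal F_\infty]$ almost surely.

*Proof of Proposition 2.2.* Let $\mathcal F_n=\sigma(y_1,\dots,y_n)$, and choose $n_1<n_2<\cdots$ with $x_{n_i}\to x^*$. The averages $\frac1k\sum_{i\le k}y_{n_i}$ converge to $f(x^*)$ in probability, because the signal part converges by continuity and the noise part has mean zero and variance $\operatorname{Var}(\varepsilon_0)/k$. A subsequence converges almost surely, so $f(x^*)$ agrees almost surely with an $\mathcal F_\infty$-measurable variable. Since $\varepsilon_0$ has mean zero and is independent of $\mathcal F_n$, almost surely

$$
\mathbb E[y(x^*)\mid\mathcal F_n]=\mathbb E[f(x^*)\mid\mathcal F_n]\to\mathbb E[f(x^*)\mid\mathcal F_\infty]=f(x^*).\qquad\square
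$$
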